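# ADAPTIVE ESTIMATION FOR STOCHASTIC DIFFERENTIAL EQUATIONS WITH RANDOM EFFECTS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent diffusions are observed continuously on $[0,N^2]$, and that the drift of each one is its known diffusion coefficient multiplied by a random effect with square integrable density $f$. Comte, Genon-Catalot and Samson obtained an oracle inequality for an adaptive deconvolution estimator of $f$ by means of Talagrand's inequality. We give a short proof that uses no empirical process theory and quotes no concentration theorem. The estimator and the range of penalties are unchanged, and the leading constant is 6 instead of 7. The argument also proves their oracle inequality for an additive effect with a bounded diffusion coefficient, and shows that the logarithmic factor in that penalty can be dropped.

**Keywords and phrases:** Deconvolution, diffusion process, Goldenshluger–Lepski method, oracle inequality, random effects.

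**AMS Classification.** 62G07, 62M05.

## 1. Introduction

In a diffusion model with random effects, each subject follows a stochastic differential equation with an unobserved parameter of its own, and the law of this parameter in the population has to be estimated (see Delattre, 2021, for a survey). The two models of this paper are

$$dX_j(t)=\phi_j\,\sigma(X_j(t))\,dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=x^j, \tag{1}$$

$$dX_j(t)=\big(\phi_j+b(X_j(t))\big)\,dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=x^j, \tag{2}$$

for $j=1,\dots,N$. The Lipschitz functions $b,\sigma$ and the starting points $x^j$ are known. The effects $\phi_j$ and the standard Brownian motions $W_j$ are all independent, and the $\phi_j$ share an unknown density $f$. The paths are observed on $[0,N^2]$.

Comte, Genon-Catalot and Samson (2013), cited below as CGS, built deconvolution estimators of $f$ in which one parameter sets both the observation time and the frequency cutoff. They selected it by a rule in the spirit of Goldenshluger and Lepski (2011). Their main result, Theorem 1, is an oracle inequality in model (1), and their Theorem 2 is its counterpart in model (2). (Our references to CGS are to the version of December 5, 2012.) Dion (2016) studied a two-parameter procedure for the Ornstein–Uhlenbeck model, and Lacour and Massart (2016) analysed a similar rule for kernel estimators from direct observations. Both CGS and Lacour and Massart write the stochastic error as the supremum of an empirical process and apply Talagrand's inequality, in the form of Klein and Rio (2005). We know of no earlier proof of the theorems of CGS by another route.

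The proof given here does without this theory. In a Hilbert space, the norm of a sum of bounded, independent, centred vectors is at most a constant plus a *real* martingale. This takes two lines to check, and the martingale is then controlled by $e^x\le 1+x+x^2$ for $|x|\le 1$. The idea of obtaining deviation bounds from such a pathwise inequality is taken from Rakhlin and Sridharan (2017). The potential we use comes from the online learning strategy of Abernethy, Bartlett, Rakhlin and Tewari (2008), and the exponential step is the classical one of Bernstein and Freedman (see Freedman, 1975). Finer Hilbert space inequalities are available (see *e.g.* Janz, 2026), and we claim no novelty for the deviation bound itself. Our contribution is to reduce the theorems of CGS to this calculation, through a first-moment estimate and a use of Pythagoras' identity that preserves their constants.

The result for model (1) is stated in Section 2 and the one for model (2) in Section 3. Section 4 compares the argument with the original one. Section 5 contains the proofs, which use no result of CGS.

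## 2. The multiplicative model

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2(\mathbb R)$, and $g^*(u)=\int e^{iux}g(x)\,dx$. The indices $k,\tau$ range over $\{1,\dots,N^2\}$ unless stated otherwise. Put $I_k=[-\sqrt k,\sqrt k]$ and define $f_k$ by $f_k^*=f^*\mathbf 1_{I_k}$. We assume $f\in L^2$. This loses nothing, since otherwise every $\|f-f_k\|$ is infinite.

In model (1) it is understood, as in CGS, that $\sigma$ does not vanish along the paths, so that one observes

$$A_{j,k}=\frac1k\int_0^k\frac{dX_j(t)}{\sigma(X_j(t))}=\phi_j+\frac{W_j(k)}{k}.$$

The estimators of CGS are the averages

$$\hat f_k=\frac1N\sum_{j=1}^N\eta_{j,k},\qquad \eta_{j,k}^*(u)=\exp\Big(iuA_{j,k}+\frac{u^2}{2k}\Big)\mathbf 1_{I_k}(u). \tag{3}$$

With $\operatorname{pen}(k)=\kappa\sqrt k/N$, their selection rule is

$$\hat\Gamma_\tau=\max_{k\ge\tau}\big(\|\hat f_k-\hat f_\tau\|^2-\operatorname{pen}(k)\big)_+,\qquad \hat\tau\in\arg\min_\tau\big\{\hat\Gamma_\tau+\operatorname{pen}(\tau)\big\}. \tag{4}$$

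Ties may be broken in any measurable way.

**Theorem 1.** *Consider model (1) with $f\in L^2$, and let $c=\pi^{-1}\int_0^1e^{v^2}dv$. For all $N\ge1$ and $\kappa\ge12c$,*

$$\mathbb E\|\hat f_{\hat\tau}-f\|^2\le 6\min_{1\le\tau\le N^2}\big\{\|f-f_\tau\|^2+\operatorname{pen}(\tau)\big\}+\frac{C'}{N}, \tag{5}$$

*where $C'$ depends only on $\|f\|$.*

This is Theorem 1 of CGS, with the same threshold for $\kappa$ and with 6 in place of 7. The remainder constant depends on $\|f\|$ in their proof too. Ours is given by the series (11).

## 3. The additive model

In model (2), the observable counterpart of $A_{j,k}$ is

$$Z_{j,k}=\frac1k\Big(X_j(k)-x^j-\int_0^kb(X_j(t))\,dt\Big)=\phi_j+\frac1k\int_0^k\sigma(X_j(t))\,dW_j(t).$$

Here CGS use $\tilde f_k=N^{-1}\sum_j\tilde\eta_{j,k}$, where

$$\tilde\eta_{j,k}^*(u)=\exp\Big(iuZ_{j,k}+\frac{u^2}{2k^2}\int_0^k\sigma^2(X_j(t))\,dt\Big)\mathbf 1_{I_k}(u).$$

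Let $\tilde\tau$ be given by rule (4) applied to $(\tilde f_k)$, still with $\operatorname{pen}(k)=\kappa\sqrt k/N$.

**Theorem 2.** *Consider model (2) with $f\in L^2$ and $|\sigma|\le\sigma_1$, and let $\tilde c=\pi^{-1}\int_0^1e^{\sigma_1^2v^2}dv$. For all $N\ge1$ and $\kappa\ge12\tilde c$, inequality (5) holds for $\tilde f_{\tilde\tau}$, with $C'$ depending only on $\|f\|$ and $\sigma_1$.*

Theorem 2 of CGS has an extra factor $\log N$ in the penalty. It is contained in the following consequence.

**Corollary 1.** *Consider model (2) with $f\in L^2$ and $|\sigma|\le\sigma_1$. Fix any $\tilde\kappa>0$ and take $\kappa=\tilde\kappa\log N$. Then (5) holds for $\tilde f_{\tilde\tau}$ and all $N\ge 1$, with $C'$ depending only on $\|f\|$, $\sigma_1$ and $\tilde\kappa$.*

Dropping the logarithm improves the rate. If $\int(1+u^2)^a|f^*(u)|^2du\le L$ with $a>0$, then $\|f-f_\tau\|^2\le L\tau^{-a}/(2\pi)$. For fixed $\kappa\ge12\tilde c$, evaluating the bound of Theorem 2 at $\tau=\lceil N^{2/(2a+1)}\rceil$ gives a risk $O(N^{-2a/(2a+1)})$. The bound of CGS is of order $(N/\log N)^{-2a/(2a+1)}$.

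## 4. Concluding remarks

Like the original proof, ours bounds the loss of the selected estimator pathwise and then sums a remainder over $k$. It is simpler in three places.

First, Talagrand's inequality is gone, along with the class of test functions and the reduction to a countable subclass. Lemma 1 below, proved in full, takes its place.

Second, CGS bound a maximal variance by a double Fourier integral that involves the characteristic function of $A_{j,k}$. We need only a first moment, which is one application of the Cauchy–Schwarz inequality against $f$. This estimate does not use the law of the noise, and an integration by parts carries it over to model (2) with no logarithmic loss.

Third, the analysis of rule (4) rests on the single identity (8). This also matters for the constant. Combining the displayed inequalities in Section 8.4 of CGS gives the coefficient $6\cdot3+3=21$ in front of $\|\hat f_\tau-f\|^2$, where 6 is printed. Step 2 below does give 6, and so confirms the constant announced in their theorem.

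We have not tried to make $C'$ small.

## 5. Proofs

### 5.1. Proof of Theorem 1

**Step 1. One trajectory.** Let $M_k=\sqrt c\,k^{1/4}$ and $B=\max(\sqrt c,\sqrt e\,\|f\|)$. For fixed $k$, the $\eta_{j,k}$ are independent random elements of the real space $L^2$. We claim that

$$\mathbb E\eta_{j,k}=f_k,\qquad \|\eta_{j,k}\|\le M_k,\qquad \mathbb E|\langle\eta_{j,k},\psi\rangle|\le B\|\psi\|\quad\text{for all }\psi\in L^2. \tag{6}$$

Write $\eta_{j,k}^*(u)=e^{iu\phi_j}G(u)$, where $G(u)=e^{iuW_j(k)/k+u^2/(2k)}\mathbf 1_{I_k}(u)$ is independent of $\phi_j$. We have $\mathbb EG=\mathbf 1_{I_k}$ and $(2\pi)^{-1}\int|G|^2=c\sqrt k$, which gives the first two properties.

For a deterministic bounded function $g$ supported in $I_k$, set

$$h_g(x)=\frac1{2\pi}\int e^{iux}g(u)\overline{\psi^*(u)}\,du.$$

The Cauchy–Schwarz inequality and Plancherel's formula give

$$\mathbb E|h_g(\phi_j)|=\int|h_g|f\le\|f\|\,\|h_g\|\le\|f\|\,\|g\|_\infty\|\psi\|. \tag{7}$$

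Since $\langle\eta_{j,k},\psi\rangle=h_G(\phi_j)$ and $|G|\le\sqrt e$, the third property follows by conditioning on $W_j$.

**Step 2. The selection rule.** Write $p_k=\operatorname{pen}(k)$ and

$$\ell_k=\|\hat f_k-f\|^2,\qquad R=\max_k\big(\|\hat f_k-f_k\|^2-p_k/2\big)_+ .$$

Whenever $k\ge\tau$, the Fourier transform of $\hat f_\tau-f_k$ vanishes outside $I_k$ and that of $f_k-f$ vanishes on $I_k$. Hence

$$\ell_\tau=\|\hat f_\tau-f_k\|^2+\|f_k-f\|^2,\qquad k\ge\tau. \tag{8}$$

Fix $\tau$. For $k\ge\tau$, (8) gives $\|\hat f_k-\hat f_\tau\|^2\le2\|\hat f_k-f_k\|^2+2\ell_\tau\le p_k+2R+2\ell_\tau$. So, by (4),

$$\hat\Gamma_{\hat\tau}+p_{\hat\tau}\le\hat\Gamma_\tau+p_\tau\le2\ell_\tau+p_\tau+2R. \tag{9}$$

If $\hat\tau\ge\tau$, then (8) and (9) give

$$\ell_{\hat\tau}=\|\hat f_{\hat\tau}-f_{\hat\tau}\|^2+\|f_{\hat\tau}-f\|^2\le p_{\hat\tau}/2+R+\ell_\tau\le2\ell_\tau+p_\tau/2+2R.$$

If $\hat\tau<\tau$, then (4) and (9) give

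$$\ell_{\hat\tau}\le2\|\hat f_{\hat\tau}-\hat f_\tau\|^2+2\ell_\tau\le2(\hat\Gamma_{\hat\tau}+p_\tau)+2\ell_\tau\le6\ell_\tau+4p_\tau+4R.$$

The last bound therefore holds in both cases. By independence and (6), $\mathbb E\|\hat f_\tau-f_\tau\|^2\le M_\tau^2/N\le p_\tau/12$. Using (8) with $k=\tau$, we obtain

$$\mathbb E\ell_{\hat\tau}\le6\|f-f_\tau\|^2+\tfrac92\,p_\tau+4\,\mathbb ER. \tag{10}$$

**Step 3. The remainder.** We use the following bound.

**Lemma 1.** *Let $\eta_1,\dots,\eta_N$ be independent random elements of a real separable Hilbert space. Suppose that $\|\eta_j\|\le M$ and $\mathbb E|\langle\eta_j,\psi\rangle|\le B\|\psi\|$ for all $j$ and $\psi$, where $0<M\le NB$. Then $S=\sum_j(\eta_j-\mathbb E\eta_j)$ satisfies*

$$\mathbb E\big(\|S\|^2/N-6M^2\big)_+\le80\,MB\,e^{-\sqrt{M/(80B)}}.$$

For $k\le N^2$ we have $M_k\le\sqrt{cN}\le NB$, so by (6) the lemma applies to $S=N(\hat f_k-f_k)$ with $M=M_k$. Also $p_k/2\ge6M_k^2/N$. Bounding the maximum in $R$ by a sum, we get $4\,\mathbb ER\le C'/N$ with

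$$C'=320\,B\sum_{k=1}^{\infty}M_k\,e^{-\sqrt{M_k/(80B)}}. \tag{11}$$

The series converges because $M_k=\sqrt c\,k^{1/4}$. Together with (10), this proves (5). □

**Proof of Lemma 1.** Let $\xi_j=\eta_j-\mathbb E\eta_j$, $S_0=0$ and $S_j=\xi_1+\dots+\xi_j$. Define

$$r_j=\sqrt{\|S_j\|^2+4(N-j)M^2}\quad(0\le j\le N),\qquad D_j=\Big\langle\frac{S_{j-1}}{r_{j-1}},\xi_j\Big\rangle\quad(1\le j\le N).$$

Since $\|\xi_j\|\le2M$,

$$2r_{j-1}(r_j-r_{j-1})\le r_j^2-r_{j-1}^2=2\langle S_{j-1},\xi_j\rangle+\|\xi_j\|^2-4M^2\le2r_{j-1}D_j.$$

Dividing by $2r_{j-1}>0$ and summing gives

$$\|S\|\le2M\sqrt N+\sum_{j=1}^ND_j. \tag{12}$$

Given $\eta_1,\dots,\eta_{j-1}$, the vector $\psi=S_{j-1}/r_{j-1}$ is fixed and has norm at most 1. So, conditionally, $D_j$ is centred, $|D_j|\le2M$, and its variance is at most $\mathbb E\langle\eta_j,\psi\rangle^2\le MB$.

Take $\lambda=1/(2\sqrt{NMB})$, so that $|\lambda D_j|\le\sqrt{M/(NB)}\le1$. As $e^x\le1+x+x^2$ on $[-1,1]$, the conditional expectation of $e^{\lambda D_j}$ is at most $1+1/(4N)$. Thus $\zeta=\lambda\sum_jD_j$ satisfies $\mathbb Ee^\zeta\le e^{1/4}$.

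Now (12) reads $\|S\|/\sqrt N\le2M+2\sqrt{MB}\,\zeta$. From $(2x+y)^2\le5x^2+5y^2$ we get

$$\|S\|^2/N-6M^2\le20MB\,(\zeta_+^2-z^2),\qquad z=\sqrt{M/(20B)}.$$

Finally, $x^2\le3e^{x/2}$ for $x\ge0$, so $(\zeta_+^2-z^2)_+\le3e^{\zeta/2}\mathbf 1_{\zeta>z}\le3e^{\zeta-z/2}$. Taking expectations concludes the proof, since $60e^{1/4}<80$. □

### 5.2. Proof of Theorem 2

Steps 2 and 3 used only the independence of the summands for fixed $k$, the support $I_k$ of their Fourier transforms, properties (6), and the inequalities $\kappa\ge12c$ and $B\ge\sqrt c$. The $\tilde\eta_{j,k}$ are real-valued and have the required Fourier support. They are independent in $j$, because the strong solution $X_j$ is a function of $(\phi_j,W_j)$. It is therefore enough to check (6) for them, with

$$M_k=\sqrt{\tilde c}\,k^{1/4},\qquad B=\max\big(\sqrt{\tilde c},\ (1+\sigma_1)^2e^{\sigma_1^2/2}\|f\|\big).$$

Fix $j$ and $k$, and let $Y_t=k^{-1/2}\int_0^t\sigma(X_j(r))\,dW_j(r)$. This is a martingale in a filtration for which $\phi_j$ is measurable at time 0. Its quadratic variation $V_t$ is at most $\sigma_1^2$ on $[0,k]$, and so $\mathbb E(|Y_k|\mid\phi_j)\le\sigma_1$. We have

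$$\tilde\eta_{j,k}^*(u)=e^{iu\phi_j}\,q(u/\sqrt k)\,\mathbf 1_{I_k}(u),\qquad q(s)=\exp(isY_k+s^2V_k/2).$$

By Itô's formula, $\exp(isY_t+s^2V_t/2)$ is a local martingale, and it is bounded on $[0,k]$. Hence $\mathbb E(q(s)\mid\phi_j)=1$, which gives the first property in (6). The bound $|q(s)|\le e^{\sigma_1^2s^2/2}$ gives the second.

For the third, we cannot condition on the noise, since $q$ may depend on $\phi_j$. We express $q$ instead through the deterministic functions $g_s=\mathbf 1_{[s\sqrt k,\sqrt k]}$, $-1\le s\le1$:

$$q(u/\sqrt k)\,\mathbf 1_{I_k}(u)=q(-1)\,g_{-1}(u)+\int_{-1}^1q'(s)\,g_s(u)\,ds.$$

With the notation of Step 1, Fubini's theorem yields

$$\langle\tilde\eta_{j,k},\psi\rangle=q(-1)\,h_{g_{-1}}(\phi_j)+\int_{-1}^1q'(s)\,h_{g_s}(\phi_j)\,ds.$$

Here $|q(-1)|\le e^{\sigma_1^2/2}$, and $q'(s)=(iY_k+sV_k)q(s)$ gives

$$\mathbb E\big(|q'(s)|\bigm|\phi_j\big)\le(\sigma_1+|s|\sigma_1^2)\,e^{\sigma_1^2/2},\qquad |s|\le1.$$

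Conditioning on $\phi_j$ and then applying (7) to each $g_s$, we find

$$\mathbb E|\langle\tilde\eta_{j,k},\psi\rangle|\le(1+2\sigma_1+\sigma_1^2)\,e^{\sigma_1^2/2}\,\|f\|\,\|\psi\|\le B\|\psi\|.\qquad\square$$

### 5.3. Proof of Corollary 1

Let $N_0=\exp(12\tilde c/\tilde\kappa)$. For $N\ge N_0$, Theorem 2 applies, and its constant $C'$ does not depend on $\kappa$. For $N<N_0$, the bound $\|\tilde f_k\|^2\le\tilde c\sqrt k\le\tilde cN$ gives

$$\|\tilde f_{\tilde\tau}-f\|^2\le2\tilde cN+2\|f\|^2\le\frac{2N_0(\tilde cN_0+\|f\|^2)}{N}.$$

It suffices to enlarge $C'$ accordingly. □

## References

[1] Abernethy, J., Bartlett, P. L., Rakhlin, A. and Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. *Proceedings of the 21st Conference on Learning Theory*.

[2] Comte, F., Genon-Catalot, V. and Samson, A. (2013). Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Process. Appl.* **123**, 2522–2551. Preprint of December 5, 2012: hal-00761394.

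[3] Delattre, M. (2021). A review on asymptotic inference in stochastic differential equations with mixed-effects. *Jpn. J. Stat. Data Sci.* **4**. arXiv:2009.07516.

[4] Dion, C. (2016). Nonparametric estimation in a mixed-effect Ornstein–Uhlenbeck model. *Metrika* **79**. Preprint hal-01023300.

[5] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

[6] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

[7] Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. Preprint, arXiv:2608.15874.

[8] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

[9] Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger–Lepski method. *Stochastic Process. Appl.* **126**. arXiv:1503.00946.

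[10] Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Proceedings of the 30th Conference on Learning Theory*. arXiv:1510.03925.
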